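# The p-Cone Procedure on the Stable Set Problem: Lower Bounds for All Graphs, Tight for Cliques

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burer and Chen introduced a lift-and-project procedure that multiplies the constraints of a 0-1 program by a $p$-ball circumscribing the cube. We study it on the edge formulation of the stable set problem, for fixed $2\le p<\infty$ and with all variables lifted. When semidefiniteness is imposed, we determine up to constant factors the number of iterations needed on the complete graph $K_n$ to reach any prescribed bound between $3/2$ and $n/3$. The lower bounds hold for every $n$-vertex graph. In particular, reaching $3/2$ takes $\Theta(n\log n)$ iterations for $p=2$ and $\Theta(n)$ for $2<p<\infty$, although one iteration is exact for $p=\infty$. We also show that symmetry of the matrix variable matters. For bounds between $n^{p/(p+1)}$ and a small constant multiple of $n$, omitting it multiplies the number of iterations on $K_n$ by $\Theta(n^{1/p})$.

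**Keywords:** Integer programming, stable set, lift-and-project, second-order cone programming, integrality gap

## 1 Introduction

Consider bounding the stability number of a graph $G=([n],E)$,
$$\alpha(G)=\max\{e^Tx:\ x_i+x_j\le 1\ \ \forall\, ij\in E,\ \ x\in\{0,1\}^n\}.\tag{1}$$
The linear relaxation of (1) has value at least $n/2$, even for the complete graph $K_n$, where $\alpha=1$. How quickly this gap closes is a basic test of a sequential relaxation method. Lovász and Schrijver (1991) showed that their linear procedure gives the value $n/(k+2)$ on $K_n$ after $k\le n-2$ iterations, and that their semidefinite procedure is exact after one.

Burer and Chen (2009) placed these procedures in a family indexed by $p\in[1,\infty]$, where they appear at $p=\infty$. They proved asymptotic convergence for all $p$, showed that $p=2$ has the best interior-point iteration bound, and tested one iteration on (1). They left the rate of convergence open. They also noted that the matrix variable may be required to be symmetric or semidefinite, without measuring what either condition gains.

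This paper measures how far the procedure can be improved on (1) by iterating it and adding these conditions. We fix $2\le p<\infty$, lift all variables, and count the iterations needed to reach the bound $n/t$ on $K_n$. For the semidefinite version we find the order of this count for all $3\le t\le 2n/3$ (Theorem 2.3.1). Its behavior changes at $t=n^{1/p}$, and a logarithm appears exactly when $p=2$. Thus, to come within a constant factor of $\alpha(K_n)$, the second-order cone procedure with semidefiniteness needs asymptotically more iterations than the linear procedure without it. For smaller ranges of $t$ we also find the order for the two weaker versions, and we separate all three by powers of $n$ (Theorem 2.3.2). All lower bounds apply to every graph.

Section 2 defines the procedures, states the results and relates them to earlier work. Sections 3 and 4 prove the upper and lower bounds. Section 5 evaluates the first iteration for $p=2$ and compares it with the experiments of Burer and Chen. Section 6 lists what remains open.

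### 1.1 Notation and terminology

We write $e$ for the all-ones vector, $e_i$ for a unit vector, and $\|\cdot\|$ for the Euclidean norm. Throughout, $n\ge3$, $p\in[2,\infty)$ is fixed, and $1/p+1/q=1$, so that $q-1=1/(p-1)\le1$. We put
$$R:=n^{1/p},\qquad B:=\{v\in\Re^n:\|2v-e\|_p\le R\}\supseteq[0,1]^n.$$
All constants, including those in $O$, $\Omega$ and $\Theta$, depend only on $p$. The linear relaxation of (1) is $P(G)$, and $P:=P(K_n)$.

## 2 Relaxation Procedures, Results, and Comparisons

### 2.1 Three relaxation procedures

Let $Q\subseteq[0,1]^n$ be compact and convex. The set $N_0(Q)$ consists of those $x$ for which some matrix $X$ with $\operatorname{diag}(X)=x$ satisfies
$$\big\|bx-Xa-(b-a^Tx)\,e/2\big\|_p\le (R/2)(b-a^Tx)\tag{2}$$
for every inequality $a^Tv\le b$ in a linear description of $Q$. This is the Burer–Chen operator with $\mathcal J=[n]$. Requiring $X=X^T$ gives $N_s(Q)$, the version used in their experiments. Requiring also $X-xx^T\succeq0$ gives $N_+(Q)$. We write $N$ for any of the three. The set $N(Q)$ is compact and convex, lies in $Q$, and contains the 0-1 points of $Q$.

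### 2.2 A different description

For $x\in[0,1]^n$, define
$$U(x):=\{u:\ 1+u^T(v-x)\ge0\ \ \forall\,v\in B\}.$$
A matrix $C$ is *admissible* at $x$ if $C_{ii}=x_i(1-x_i)$ for all $i$. For $N_s$ it must also be symmetric, and for $N_+$ symmetric positive semidefinite.

**Proposition 2.2.1.** *A point $x\in[0,1]^n$ lies in $N(Q)$ if and only if some admissible $C$ satisfies $x+Cu\in Q$ for all $u\in U(x)$.*

*Proof.* Put $C=X^T-xx^T$ and $g(v)=b-a^Tv$. By duality of the $p$- and $q$-cones, (2) says that
$$\ell(x)g(x)+\nabla g^TC\,\nabla\ell\ge0\quad\text{for all affine }\ell\text{ nonnegative on }B.\tag{3}$$
By scaling, and by approximating $\ell$ with $\ell+\epsilon$, it suffices to consider $\ell(x)=1$. The gradients of these $\ell$ form $U(x)$, and (3) becomes $g(x+Cu)\ge0$. ∎

Hence $N$ is monotone in $Q$, and (3) holds for every affine $g$ that is nonnegative on $Q$. Backward induction on $j$ gives the following.

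**Corollary 2.2.1.** *Let $Y_0,\dots,Y_k\subseteq P$. Suppose that for $j<k$ each $x\in Y_j$ has an admissible $C$ with*
$$x+Cu\in\operatorname{Conv}(Y_{j+1}\cup\{0,e_1,\dots,e_n\})\quad\forall\,u\in U(x).$$
*Then $Y_0\subseteq N^k(P)$.*

### 2.3 Main results

Let $k_0(t)$, $k_s(t)$ and $k_+(t)$ be the least $k$ such that $e^Tx\le n/t$ is valid on $N_0^k(P)$, $N_s^k(P)$ and $N_+^k(P)$, respectively. Since $P\subseteq P(G)$, no $n$-vertex graph reaches the bound $n/t$ sooner.

**Theorem 2.3.1.** *Fix $2\le p<\infty$. For $3\le t\le 2n/3$,*
$$k_+(t)=\begin{cases}\Theta\big(t\,n^{1/p}\big)&\text{if } t\le n^{1/p},\\[2pt] \Theta\big(t\,(n/t)^{1/(p-1)}\big)&\text{if } t\ge n^{1/p}\text{ and }p>2,\\[2pt] \Theta\big(n\,(1+\ln(t/\sqrt n))\big)&\text{if } t\ge\sqrt n\text{ and }p=2.\end{cases}$$

**Theorem 2.3.2.** *Fix $2\le p<\infty$, and let $t_0=20000$.*

(a) *$k_0(t)=\Theta(t\,n^{2/p})$ for $t_0\le t\le n^{1/(p+1)}$.*

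(b) *$k_s(t)=\Theta(t\,n^{1/p})$ for $3\le t\le n^{1/p}$. The lower bound holds for $3\le t\le n^{4/(3p)}$.*

Take $p=2$ as an example. Reaching the bound $n^{2/3}$ takes $\Theta(n^{4/3})$ iterations without symmetry and $\Theta(n^{5/6})$ with it. Semidefiniteness then saves at most a constant factor until the bound is $\sqrt n$. To reach $3/2$, however, the symmetric version needs $\Omega(n^{7/6})$ iterations and the semidefinite version needs $\Theta(n\log n)$.

### 2.4 Comparison with existing results

#### 2.4.1 Lovász–Schrijver

For $p=\infty$, the operators with and without symmetry give the same value on $K_n$; see Lipták and Tunçel (2003). Lower bounds for the semidefinite Lovász–Schrijver operator, such as those of Feige and Krauthgamer (2003) and Au and Tunçel (2025), carry over to finite $p$. They cannot give our results, since that operator is exact on perfect graphs after one iteration.

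On any graph, that one iteration is at least as strong as the theta bound, which is $O(\sqrt n)$ for almost all graphs (Juhász, 1982). By Theorem 2.3.1, our $N_+$ needs $\Omega(n^{q/2})$ iterations to reach a bound of this order on any graph.

#### 2.4.2 Kojima–Takeda

Kojima and Takeda (2001) give upper bounds on the iteration count of the successive convex relaxation methods of Kojima and Tunçel. As Burer and Chen point out, those methods use a richer family of product inequalities. We know of no published rate for the $p$-cone procedure on (1) with $p$ finite.

#### 2.4.3 Techniques

Corollary 2.2.1 is the usual protection argument, as in Goemans and Tunçel (2001) and Arora et al. (2006). Keeping a step orthogonal to the current displacement, so that distance grows only to second order, comes from the games of Spencer (1977) and Kohn and Serfaty (2006). Lemma 4.2.2 is a quantitative form of a construction of Saunderson et al. (2012). Our main additional device is a rank-one term in $C$ that makes long steps contract the displacement (Lemma 4.3.1).

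## 3 Upper Bounds

Write $W_i(v):=\sum_{j\ne i}v_j$, and define
$$\tau(s):=\min\{R,\ (n/s)^{q-1}\}\qquad(0<s\le n).$$
This function is nonincreasing and at least $1$, and its two branches meet at $s=R$.

### 3.1 With symmetry

**Proposition 3.1.1.** *Let $2\le s\le n$ and $\mu=(s-1)/(n-1)$. Suppose that*
$$g_i:=1-v_i-\mu W_i\ge0\qquad(i\in[n])\tag{4}$$
*holds on $Q$. Then $e^Tv\le n/s$ on $Q$. Moreover, (4) holds with $s$ replaced by $s+(1-\mu)/K$ on $N_s(Q)$ for $K=3(s+R)$, and on $N_+(Q)$ for $K=28\,\tau(s)$.*

*Proof.* The first claim follows from $\sum_ig_i=n-s\,e^Tv$.

Let $x\in N_s(Q)$ have matrix $X$. Define a linear functional on quadratic polynomials by $L(1)=1$, $L(v_j)=x_j$ and $L(v_jv_l)=X_{jl}$. By (3), $L(\ell f)\ge0$ for affine $\ell\ge0$ on $B$ and affine $f\ge0$ on $Q$. Fix $i$ and abbreviate $z=v_i$, $W=W_i$, $g=g_i$. Using $L(z^2)=L(z)$, put
$$\epsilon:=g(x)\ge0,\qquad A:=\mu L(zW)=-L(zg),\qquad H:=\mu L(Wg).$$

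The average of the $g_j$ with $j\ne i$ is
$$\bar g=g+(1-\mu)\Big(z-\frac W{n-1}\Big).$$
Since $\|2v-e\|_1\le n$ on $B$, both $\ell:=1-z+W$ and $n-z-W$ are nonnegative there. Direct expansion gives
$$\mu L(\ell g)=\mu\epsilon+\mu A+H,\qquad \mu L(\ell z)=A,\qquad \mu L(\ell W)=(1+\mu)W(x)-A-\frac{A+H}\mu .$$
Hence $L(\ell\bar g)\ge0$ implies
$$\frac{1-\mu}{n-1}\,W(x)\le\mu\epsilon+A+H+\frac{1-\mu}{n-1}\Big(A+\frac{A+H}{\mu}\Big).$$
Suppose that $A\le a\epsilon$ and $H\le h\epsilon$ with $a,h\ge0$. Since $(n-1)\mu\ge1$, the right side is at most $(1+3a+2h)\epsilon$. This is the desired inequality for any $K\ge1+3a+2h$, so it remains to find $a$ and $h$.

On $B$ we have $z+R/2\ge0$. Multiplying by $g$ gives $A\le R\epsilon/2$. Multiplying $n-z-W$ by $g$ gives $H\le\mu n\epsilon+\mu A\le(s+R/2)\epsilon$. This proves the claim for $N_s$.

For $N_+$ we also have $0\le L(g^2)=\epsilon+A-H$. On $B$, the tangent bounds $|1-2v_j|^p\ge1-2pv_j$ for $j\ne i$ give $|1-2z|^p\le1+2pW$. By Young's inequality, for $b\ge1$,
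$$b(1-2z)\le\frac1p+2W+\frac{b^q}q,\qquad\text{and so}\qquad W+bz+\frac{b^q}2\ge0\ \text{ on }B.$$
Take $b=2/\mu\le4n/s$ and multiply by $\mu g$. This yields
$$2A\le H+b^{q-1}\epsilon\le A+(1+b^{q-1})\epsilon .$$
Together with $A\le R\epsilon/2$, this shows that $a=5\tau(s)$ and $h=6\tau(s)$ are valid choices. ∎

On $P$, (4) holds with $s=2$. While $s<t\le2n/3$ we have $1-\mu\ge1/3$. At most $85\,\tau(j)$ iterations of $N_+$ therefore start with $s\in[j,j+1)$. Counting in the same way for $N_s$, we obtain
$$k_+(t)\le85\int_0^t\tau(s)\,ds,\qquad k_s(t)=O\big(t(t+R)\big).\tag{5}$$
These are the upper bounds in Theorems 2.3.1 and 2.3.2(b).

### 3.2 Without symmetry

**Proposition 3.2.1.** *$k_0(t)\le36\,tR^2$ for $3\le t\le n/8$.*

*Proof.* Let $\psi(z)=\sqrt{z(1-z)}$. For $1\le s\le n/8$, suppose that $Q$ satisfies
$$x_i+\frac{s\,W_i(x)}{n-1}\le1+\frac{\psi(x_i)}{4\sqrt s}\qquad(i\in[n]),\tag{6}$$
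as $P$ does for $s=1$. Averaging over $i$ shows that $\bar x=e^Tx/n$ satisfies
$$(1+s)\bar x\le1+\tfrac14\sqrt{\bar x/s}\le1+\tfrac18(\bar x+1/s).$$
Hence $\bar x\le1/(s+1/2)$. It now suffices to prove (6) on $N_0(Q)$ with $s'=s+1/(36R^2)$ in place of $s$.

Let $x\in N_0(Q)$. If $x_i\le1/(16s)$, then
$$x_i+\frac{s'W_i(x)}{n-1}\le\frac1{16s}+\frac n{n-1}\Big(1-\frac1{4s}\Big)\le1 .$$

Otherwise $1-x_i\le4\sqrt s\,\psi(x_i)$. Put $\lambda_\pm=(R\pm(2x_i-1))/(2R)$. The vectors $\pm e_i/(R\lambda_\pm)$ lie in $U(x)$. Proposition 2.2.1 gives points $x^\pm\in Q$ with $x=\lambda_+x^++\lambda_-x^-$ and
$$\lambda_\pm x_i^\pm=x_i\,\frac{R\pm1}{2R},\qquad\lambda_\pm(1-x_i^\pm)=(1-x_i)\,\frac{R\mp1}{2R}.$$
Thus $\lambda_+\psi(x_i^+)+\lambda_-\psi(x_i^-)=\sqrt{1-R^{-2}}\,\psi(x_i)$. Average (6) over $x^\pm$ and multiply by $s'/s=:1+\delta$ to get
$$\frac{s'W_i(x)}{n-1}\le1-x_i+\frac{\psi(x_i)}{4\sqrt s}\Big(16s\delta+1+\delta-\frac1{2R^2}\Big).$$
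Since $18s\delta=1/(2R^2)$, the last factor is at most $1-\delta\le\sqrt{s/s'}$. ∎

## 4 Lower Bounds

We follow a point through the steps $x\mapsto x+Cu$, choosing $C$ so that the point stays in $P$. For $t\ge3$ at least one iteration is needed, so we may assume that $n$ is large.

### 4.1 Bounded $t$

**Proposition 4.1.1.** *If $k\le R/8$, then $(1/2-k/R)\,e\in N_+^k(P)$. Hence $k_+(3)\ge R/8$.*

*Proof.* Let $Y_j\subseteq[1/4,1/2]^n$ be the box of radius $j/R$ around this point. At $x\in Y_j$, take the diagonal admissible matrix. Let $u\in U(x)$ and $\ell(v)=1+u^T(v-x)$. Since $2x-e/2\in B$, we have $\ell(e/2)\le2$. Since $e/2\pm(R/2)e_i\in B$, we have $|u_i|\le4/R$. Each coordinate therefore moves by at most $1/R$, and Corollary 2.2.1 applies. ∎

### 4.2 Profiles and responses

A *profile* is a vector $y\in[1/2,3/2]^F$, where $F\subseteq[n]$, such that
$$\big|e^Ty-|F|\big|\le n-|F|\le n/20 .$$
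We work in $\Re^F$, extending points and matrices by zero and restricting $u$ to $F$. Put
$$m=|F|,\qquad\bar y=e^Ty/m,\qquad w=y-\bar ye,\qquad\omega=\|w\|,\qquad\Phi(y)=12\,\omega^2 .$$
Then $|\bar y-1|\le1/19$ and $|w_i|\le1$. We use the same formula for $\Phi$ on other vectors. For a vector $u$, put
$$T=e^Tu+5,\qquad\nu=\|u-(e^Tu/m)e\|.$$

The first lemma says that $u$ can be long in directions orthogonal to $e$ only if $e^Tu$ is large and positive.

**Lemma 4.2.1.** *There is a constant $c_1$ such that, for every profile $y$, every $6\le r\le n/4$ and every $u\in U(y/r)$,*
$$2\le T\le3r,\qquad\nu\le c_1(T/n)^{1/p}.$$

*Proof.* Let $x=y/r$ and $\ell(v)=1+u^T(v-x)$. A point $v\in\Re^F$ lies in $B$ if $\sum_{i\in F}|1-2v_i|^p\le m$. Since $2x-e/r\in[0,1]^F$, we have $\ell(e/r)\le2$. The inequalities $\ell(0)\ge0$ and $\ell(e)\ge0$ then give $-3\le e^Tu\le2r$. This proves the bounds on $T$, and it also gives $\ell(e/T)\le4$.

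For $h\perp e$, Taylor's theorem gives a constant $c$ with
$$\sum_{i\in F}|1-2/T-2h_i|^p\le m(1-2/T)+c\,(\|h\|^2+\|h\|^p),$$
because the linear terms cancel and $p\ge2$. As $m/T\ge1$, there is a constant $c'>0$ such that $e/T+h\in B$ whenever $\|h\|\le c'(m/T)^{1/p}$. Minimizing $\ell$ over these points gives $c'(m/T)^{1/p}\nu\le4$. ∎

**Lemma 4.2.2.** *Let $V\subseteq\Re^m$ be a subspace whose orthogonal projector $\Pi$ has diagonal entries at most $1/24$. For each $\sigma\in[1/4,7/4]^m$ there is a symmetric matrix $\Gamma$, depending linearly on $\sigma$, with*
$$\operatorname{diag}(\Gamma)=\sigma,\qquad0\preceq\Gamma\preceq2I,\qquad\Gamma V=\{0\}.$$

*Proof.* Let $S$ be the entrywise square of $I-\Pi$. Row $i$ of $S-I$ has absolute sum at most $3\Pi_{ii}\le1/8$. Hence $S$ is invertible, and $\sigma'=S^{-1}\sigma$ satisfies $\|\sigma'-\sigma\|_\infty\le\|\sigma\|_\infty/7\le1/4$. Take $\Gamma=(I-\Pi)\operatorname{Diag}(\sigma')(I-\Pi)$. ∎

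We always use this lemma with $V=\operatorname{span}(e)$ if $\omega<7$, and with $V=\operatorname{span}(e,w)$ if $\omega\ge7$. Its hypothesis holds because $1/m+1/49\le1/24$ for large $n$. In both cases $\Gamma u\perp e$ and $\|\Gamma u\|\le2\nu$.

Fix $c_0\in(0,1/20]$ so small that $c_1(3c_0)^{1/p}\le1/100$ and $76c_1^2c_0\le1/100$. A *state* is a pair $(y,r)$, where $y$ is a profile and $\max\{6,\Phi(y)\}\le r\le c_0n$. At a state, $\nu\le1/100$ for all $u\in U(y/r)$.

A *response* at a state is an admissible $C$ at $x=y/r$ such that each point $x+Cu$, $u\in U(x)$, has the form $y'/r'$ with
$$r'>0,\qquad y'\in\Re^F,\qquad e^Ty'=e^Ty,\qquad\|y'-y\|\le1/4.$$
We measure such a step by
$$\text{growth}:=\Phi(y')-\Phi(y),\qquad\text{loss}:=\big(r-\Phi(y)\big)-\big(r'-\Phi(y')\big).$$
Bounds on the growth or loss of a response are meant for all $u\in U(x)$.

All our responses satisfy
$$r(x+Cu)=(1-\theta)y+d,\qquad d\perp e,\quad\|d\|\le1/8,\quad\theta=\xi/r,\quad|\theta|\le1/2,\tag{7}$$
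for some $d$ and $\xi$ depending on $u$. Then $r'=r/(1-\theta)$ and $y'=y+d/(1-\theta)$, so
$$(1-\theta)\,\text{growth}\le24(w^Td+\|d\|^2),\qquad(1-\theta)\,\text{loss}\le24(w^Td+\|d\|^2)-\xi .\tag{8}$$

The next proposition turns responses into lower bounds. A coordinate that strays from $[1/2,3/2]$ is split off as a multiple of a unit vector, and the resulting drop in $\Phi$ pays for it.

**Proposition 4.2.1.** *Let $c_0n/2\ge\rho_0\ge\dots\ge\rho_k$, and let $\gamma_0,\dots,\gamma_{k-1},\delta\ge0$ satisfy*
$$\sum_j\gamma_j\le n/20,\qquad700+k\delta\le\rho_k .$$
*Suppose that for each $j<k$, every state with $\rho_j\le r\le2\rho_j$ has a response for $N$ with loss at most $\rho_j-\rho_{j+1}$ and growth at most $\gamma_j$. Suppose also that this growth is at most $\delta$ when $\omega\ge7$. Then $e/\rho_0\in N^k(P)$.*

*Proof.* Let $Y_j$ consist of the points $y/(\rho_j+\Phi(y))$, where $y$ is a profile with
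$$\Phi(y)\le700+j\delta,\qquad n-|F|+\Phi(y)\le\gamma_0+\dots+\gamma_{j-1}.\tag{9}$$
Then $Y_j\subseteq[0,1/4]^n\subseteq P$ and $e/\rho_0\in Y_0$.

Take a point of $Y_j$ with $j<k$. Since $\Phi(y)\le\rho_j$, the hypothesis supplies a response. Let $y'/r'$ be one of its steps. Then $y'\in[1/4,7/4]^F$ and $r'\ge\rho_{j+1}+\Phi(y')$. Moreover, $y'$ satisfies (9) with $j+1$ in place of $j$. Here we use that $\Phi(y')\le12(7.25)^2<700$ when $\omega<7$.

Let $D=\{i\in F:|y_i'-1|>1/2\}$, and let $y''$ be the restriction of $y'$ to $F\setminus D$. For $i\in D$ we have $(y_i'-\bar y)^2>(1/2-1/19)^2>1/6$. The mean minimizes the sum of squared deviations, so
$$\Phi(y'')\le\Phi(y')-2|D|.$$
Thus $y''$ satisfies (9) for $j+1$. It is a profile, since each deleted entry differs from $1$ by at most $1$. With $r''=\rho_{j+1}+\Phi(y'')$ we have $y''/r''\in Y_{j+1}$ and
$$\frac{y'}{r'}=\frac{r''}{r'}\cdot\frac{y''}{r''}+\sum_{i\in D}\frac{y_i'}{r'}\,e_i .$$
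The coefficients sum to at most $(r''+2|D|)/r'\le1$. Put the remaining weight on $0$ and apply Corollary 2.2.1. ∎

Taking $\rho_j=\rho_0-j\lambda$, $\gamma_j=\gamma$ and $\delta=\lambda$ gives a simpler form.

**Corollary 4.2.1.** *Let $10^4\le\rho_0\le c_0n/2$. Suppose that every state with $\rho_0/2\le r\le2\rho_0$ has a response for $N$ with loss at most $\lambda$ and growth at most $\gamma$, the growth being at most $\lambda$ when $\omega\ge7$. Then $e/\rho_0\in N^k(P)$ for all*
$$k\le\min\{\rho_0/(4\lambda),\ n/(20\gamma)\}.$$

### 4.3 With semidefiniteness

**Lemma 4.3.1.**

(a) *Every state has a response for $N_+$ with growth and loss at most $O(1/\tau(r))$.*

(b) *Every state with $\omega\ge7$ and $r\le c_0R^2$ has a response for $N_+$ with growth and loss at most $O(R^{-2}+r^2R^{-4})$.*

*Proof.* Let $\kappa\ge0$ satisfy $\kappa r(1+\omega^2)\le1/100$, and put $\eta=\kappa\omega^2$. Define
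$$f=\sqrt{\kappa/r}\,\big(rw/\omega-\omega y\big).$$
If $\omega=0$, take $f=0$ and read the terms involving $\xi$ below as zero. Since $\omega^2\le r$, we have $|f_i|\le2\sqrt{\kappa r}\le1/5$. Hence
$$\sigma_i:=y_i(1-y_i/r)-f_i^2\in[1/4,7/4].$$
With $\Gamma$ from Lemma 4.2.2, the matrix $C=(\Gamma+ff^T)/r$ is admissible for $N_+$.

The equation in (7) holds with
$$\xi=\kappa(r\,w^Tu-\omega^2y^Tu)=-\eta\bar y(T-5)+\kappa(r-\omega^2)\,w^Tu,\qquad d=\Gamma u+\xi w/\omega^2 .$$
Using $|w^Tu|\le\omega\nu$ and $2\le T\le3r$, we find
$$\xi\le-0.9\,\eta T+6\eta+\kappa r\omega\nu,\qquad|\xi|\le2\eta T+\kappa r\omega\nu\le0.07,$$
$$\|d\|\le3\nu+2\kappa\omega T\le0.06,\qquad\|d\|^2\le18\nu^2+\eta T/4 .$$
So (7) holds in full. Since $w^Td=w^T\Gamma u+\xi$, (8) shows that growth and loss are at most $48\max\{Z,0\}$, where
$$Z=6\eta+\kappa r\omega\nu+|w^T\Gamma u|+18\nu^2-\eta T/2 .$$

(a) Because $2/p\ge q-1$, Lemma 4.2.1 gives $\nu^2=O((r/n)^{2/p})=O(1/\tau(r))$. If $\omega=0$ or $\omega\ge7$, take $\kappa=0$. Then $\Gamma w=0$ and $Z=18\nu^2$.

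If $0<\omega<7$, take $\kappa=\min\{1/R,1/r\}/5000$. Then $\eta=O(1/R)=O(1/\tau(r))$. Young's inequality, in the form $aT^{1/p}\le bT+a^qb^{1-q}$, gives
$$\kappa r\omega\nu+|w^T\Gamma u|\le3c_1\omega(T/n)^{1/p}\le\eta T/2+O\big(\omega^{2-q}(\kappa n)^{1-q}\big).$$
The last term is $O(1/\tau(r))$, since $q\le2$ and $(n/R)^{q-1}=R$.

(b) Choose $\kappa$ so that $\eta=38c_1^2/R^2$, which the choice of $c_0$ permits. Now $\Gamma w=0$ and $\kappa r\omega\nu\le\nu^2+(\eta r)^2$. Also $19\nu^2\le19c_1^2T/R^2=\eta T/2$. Hence $Z\le6\eta+(\eta r)^2$. ∎

*Proof of Theorem 2.3.1.* The upper bound is (5). For $3\le t\le t_0$, the lower bound follows from Proposition 4.1.1. For $t\ge t_0$, apply Corollary 4.2.1 with $\rho_0=\min\{t,c_0n\}/2$. Lemma 4.3.1(a) allows $\lambda=\gamma=O(1/\tau(t))$. The point $e/\rho_0$ violates $e^Tx\le n/t$, so
$$k_+(t)=\Omega\big(t\,\tau(t)\big).$$
This proves the theorem except when $p=2$ and $t\ge4\sqrt n$.

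In that case put $\rho_0=\min\{t/2,\ n^{2/3}\}$. Consider a state with $\rho\le r\le2\rho$, where $\sqrt n\le\rho\le\rho_0$. Use Lemma 4.3.1(a) if $\omega<7$ and Lemma 4.3.1(b) otherwise. Growth and loss are then at most $c_2\rho/n$ for a constant $c_2$. When $\omega\ge7$, the growth is also at most some $\delta=O(n^{-2/3})$. Set
$$\rho_j=\rho_0(1-c_2/n)^j,\qquad\gamma_j=\rho_j-\rho_{j+1},\qquad k=\Big\lfloor\frac n{2c_2}\ln\frac{\rho_0}{\sqrt n}\Big\rfloor .$$
For large $n$ we have $\sum_j\gamma_j\le\rho_0\le n/20$ and
$$700+k\delta=O(n^{1/3}\ln n)\le\sqrt n\le\rho_k .$$
Proposition 4.2.1 gives $k_+(t)>k$. Finally, $\ln(\rho_0/\sqrt n)\ge\frac13\ln(t/\sqrt n)$. ∎

### 4.4 Without semidefiniteness

When $C$ need not be semidefinite, growth of $\Phi$ can be offset by growth of $r$. When $C$ need not be symmetric, the first-order part can be cancelled exactly.

**Lemma 4.4.1.** *For large $n$, every state with $\omega<7$ and $r\ge5000$ has a response for $N_s$ with loss at most $O(R^{-1})$, and a response for $N_0$ with loss at most $O(R^{-2})$. Both have growth at most $O((r/n)^{1/p})$.*

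*Proof.* Let $\chi=0$ for $N_s$ and $\chi=1$ for $N_0$. Put $\eta=c_3/R^{1+\chi}$ for a constant $c_3$ chosen below, and take $n$ so large that $\eta\le1/20$. With $\Gamma=\Gamma(\sigma)$ from Lemma 4.2.2, define
$$a=\eta y+24\chi\,\Gamma w,\qquad C=(\Gamma-ya^T/r)/r .$$
This matrix is symmetric when $\chi=0$. It has the required diagonal if
$$\sigma_i=y_i(1-y_i/r)+y_ia_i/r\qquad(i\in F).$$
Since $|a_i|\le338$, the right side is a continuous map of $[1/4,7/4]^F$ into itself. Brouwer's theorem provides such a $\sigma$.

Now (7) holds with $d=\Gamma u$ and $\xi=a^Tu$, because $\|d\|\le2\nu$ and $|\xi|\le7\eta r+336\nu\le r/2$. By (8), the growth is at most $O(\nu)=O((r/n)^{1/p})$. Since $y^Tu\ge0.9\,T-6$, (8) also gives
$$(1-\theta)\,\text{loss}\le336(1-\chi)\nu+96\nu^2-\eta(0.9\,T-6).$$
We have $\nu\le c_1T/R$ and $\nu^2\le c_1^2T/R^2$. For $c_3$ large enough, the right side is at most $6\eta$. ∎

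*Proof of Theorem 2.3.2.* The upper bounds are Proposition 3.2.1 and (5). In part (b), Proposition 4.1.1 covers $t\le t_0$.

For $t\ge t_0$, apply Corollary 4.2.1 with $\rho_0=t/2$. Use Lemma 4.4.1 when $\omega<7$. When $\omega\ge7$, use Lemma 4.3.1(b), which applies for large $n$ because $r\le t\le R^{4/3}$. In both parts we may take $\gamma=O((t/n)^{1/p})$.

In part (a) we have $t\le R$, so we may take $\lambda=O(R^{-2})$. Hence
$$k_0(t)=\Omega\big(\min\{tR^2,\ nR\,t^{-1/p}\}\big)=\Omega(tR^2),$$
because $t^{1+1/p}\le R\le n/R$. In part (b) we may take $\lambda=O(R^{-1})$. Hence
$$k_s(t)=\Omega\big(\min\{tR,\ nR\,t^{-1/p}\}\big)=\Omega(tR),$$
because $t\le n^{4/(3p)}\le n^{p/(p+1)}$. ∎

## 5 Computational Considerations

The constants above are too large to say much about graphs of moderate size. For one iteration with $p=2$, however, the value on $K_n$ can be found exactly.

**Proposition 5.0.1.** *For $p=2$ and each of the three operators,*
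$$\max\{e^Tx:x\in N(P)\}=\frac n2-\frac12\sqrt{\frac{n(n-2)}{2n-3}}.\tag{10}$$

*Proof.* Put $z=2x-e$ and $Z=zz^T+4(X-xx^T)$. For an inequality $b+a^Tz\ge0$, condition (2) becomes $\|bz+Za\|\le\sqrt n\,(b+a^Tz)$. After averaging over permutations, we may assume that $z=-\beta e$ and $Z=(1-\zeta)I+\zeta ee^T$. The edge conditions then say that $\beta\ge0$ and
$$2(1+\zeta)^2+4(n-2)\zeta^2\le4n\beta^2 .$$
The least possible $\beta$ satisfies $\beta^2=(n-2)/(n(2n-3))$ and occurs at $\zeta=-1/(2n-3)$.

For these values $\beta,|\zeta|\le1/3$. All entries of $z+Ze_i$ are therefore at most $1-\beta$ in absolute value, so the conditions for $x_i\ge0$ hold. The eigenvalues of $Z-zz^T$ are $1-\zeta>0$ and $1+(n-1)\zeta-n\beta^2=0$. The point is thus feasible for $N_+$ too. ∎

By monotonicity, (10) is a lower bound for every graph. Table 1 compares it with the second-order cone bounds reported by Burer and Chen (Table 2 of their June 2008 version).

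| Instance | $n$ | Formula (10) | Reported bound |
|---|---|---|---|
| johnson8-2-4 | 28 | 12.15 | 12.19 |
| MANN-a9 | 45 | 20.14 | 20.53 |
| hamming6-2 | 64 | 29.18 | 32.00 |
| keller4 | 171 | 80.88 | 80.91 |
| brock200_1 | 200 | 95.01 | 95.05 |
| san200_07_1 | 200 | 95.01 | 95.05 |
| sanr200_07 | 200 | 95.01 | 95.04 |

Table 1: The lower bound (10) and the reported first-iteration bounds for $p=2$.

On five of the seven instances, the number of vertices alone predicts the reported bound to within $0.05$. On those instances, adding semidefiniteness could not have improved the bound by more than that amount.

## 6 Conclusions

For fixed $2\le p<\infty$, we have determined the order of the number of iterations that the semidefinite $p$-cone procedure needs to reach each bound between $3/2$ and $n/3$ on $K_n$. No graph reaches these bounds sooner. For $p=2$ and bounds above $\sqrt n$, the procedure needs $\Theta(\sqrt n)$ times as many iterations on $K_n$ as the linear Lovász–Schrijver procedure. This is the same factor that Burer and Chen save in their interior-point bound for a single iteration.

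Several questions are not settled here. Theorem 2.3.2 does not cover all $t$. For example, when $p=2$ our results place $k_s(2n/3)$ only between $\Omega(n^{7/6})$ and $O(n^2)$. For $1\le p<2$, the lower bounds for $p=2$ remain valid because $B$ is larger, but we do not claim that they are tight. Finally, we have not determined how many iterations are needed to obtain $e^Tx\le1$ exactly.
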